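# SHARP GENERALIZATION ANALYSIS FOR ZEROTH-ORDER SGD ON SMOOTH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order (ZO) algorithms replace gradients by finite differences. On $\beta$-smooth convex losses, coordinate-wise differences generalize like exact gradients for all step sizes $\alpha\le 2/\beta$, while the known guarantees for the cheaper random 2-point estimate are weaker. We show that this difference is real, and that in high dimension $d$ it begins exactly at $\alpha\beta d=2$. Under the standard tuning for $n$ samples, the worst-case excess risk of 2-point ZO-SGD jumps from $O(n^{-1/2})$ to at least $1/\mathrm{polylog}(n)$ at this threshold. Its training guarantee is the same on both sides, and SGD with the same tuning is optimal on both. Overfitting can occur even when $\alpha$ is an arbitrarily small fraction of the inverse Hessian trace. Since uniform stability fails above the threshold, we also develop an analysis that does not use it. At the standard query budget, $\tilde O(\varepsilon^{-4})$ samples suffice in every dimension and without smoothness, and the exponent 4 cannot be improved.

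## 1 INTRODUCTION

ZO algorithms train a model from loss values alone. They are used for black-box attacks (Chen et al., 2017) and for fine-tuning language models without backpropagation (Malladi et al., 2023). A coordinate-wise gradient estimate costs order $d$ evaluations per step, so large applications use the 2-point estimate along a random direction. Its optimization error is well understood. For convex Lipschitz losses, step size $\alpha\approx\varepsilon/d$ reaches accuracy $\varepsilon$ in $T\approx d/\varepsilon^2$ iterations, whatever the smoothness (Duchi et al., 2015; Shamir, 2017). When $n\ll d$, such a run reuses every example many times, so its test error needs a separate analysis.

Nikolakakis et al. (2022) began this analysis by adapting the stability method of Hardt et al. (2016). Liu et al. (2024) extended it to several estimators and algorithms. On smooth convex losses they recovered the first-order bound $O(\alpha T/n)$ for coordinate-wise estimates. For 2-point estimates, an additional expansion factor left them with $O(T/n)$, the same bound as without convexity, and they concluded that coordinate-wise estimates generalize better. Zeng & Lei (2026) later obtained SGD-like stability for ZO-SGD under suitable step sizes.

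All of these results are upper bounds. They leave open whether random directions can actually cause overfitting on a smooth convex problem, and what can be guaranteed once the expansion takes effect. We answer both questions.

- **A sharp threshold.** As $d\to\infty$, ZO-SGD is stable for $\alpha\beta d<2$. For every fixed $\alpha\beta d>2$ and $T\ge dn$, it can overfit a smooth convex loss as badly as any nonsmooth one, up to logarithms. To our knowledge, this is the first proof that the random estimate generalizes worse than exact or coordinate-wise gradients on smooth convex losses.
- **A small Hessian trace does not prevent this.** Step sizes of the order of the inverse trace suffice for descent (Malladi et al., 2023; see Song et al., 2026, for mean-square stability on quadratics). We show that no fixed fraction of the inverse trace guarantees first-order generalization.
- **Generalization without stability.** We prove a bound that holds for every step size, every smoothing parameter and every convex Lipschitz loss. It gives dimension-free sample complexity where stability bounds are vacuous.

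**Table 1:** Generalization error for convex, 1-Lipschitz, $\beta$-smooth losses. The last two rows assume $T\ge d$, and the last row assumes that $d$ is large.

| Algorithm | Reference | Estimator | Condition | Generalization error |
|---|---|---|---|---|
| SGD | Hardt et al. (2016) | None | $\alpha\le2/\beta$ | $O(\alpha T/n)$ |
| ZO-SGD | Liu et al. (2024) | Coordinate-wise | $\alpha\le2/\beta$ | $O(\alpha T/n)$ |
| ZO-SGD | Nikolakakis et al. (2022); Liu et al. (2024) | 2-point | $\alpha_t\le C/t$, bounded loss | $O(T/n)$ |
| ZO-SGD | Theorem 1 | 2-point | $\alpha\beta d\le2-o(1)$ | $O(\alpha T/n+\alpha\sqrt{dT/n})$ |
| ZO-SGD | Theorems 1, 2 | 2-point | none | $\tilde O\big(\alpha T/n+\alpha T/\sqrt{\max\{n,T/d\}}\big)$ |
| ZO-SGD | Theorem 3 | 2-point | $\alpha\beta d\ge2+\eta$, $\alpha\beta T\ge n$ | $\tilde\Omega\big(\alpha T/\sqrt{\max\{n,T/d\}}\big)-\alpha d$ |

The closest lower bounds concern gradient descent (GD) on losses without bounded smoothness (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024). From that line of work we take the coded overfitting directions of Feldman (2016), the recording of the dataset in the iterate, and the use of convex interpolation. Those constructions rely on expansive gradient steps, which are impossible when $\alpha\le2/\beta$. Ours sends the dataset through one scalar, the amplitude of the estimator's noise. It borrows the steering of unstable systems by tiny perturbations (Hayes et al., 1993) and the play operators of hysteresis theory (Krasnosel'skii & Pokrovskii, 1989).

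Our upper bound combines a Brownian time change (Dubins & Schwarz, 1965), a reference run on a subsample (cf. Negrea et al., 2019) and chaining (cf. Asadi et al., 2018). The quantity $\alpha T/\sqrt n$ appeared in Amir et al. (2022), in a bound on the distance between empirical and population GD.

## 2 PRELIMINARIES

### 2.1 NOTATIONS

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $[m]=\{1,\dots,m\}$. Positive constants $c,C$ may change from line to line, and $\tilde O,\tilde\Omega$ hide logarithmic factors. We set
$$d_+=(1+\sqrt{d+1})^2,$$
so that $d_+\le6d$ and $d_+/d\to1$.

### 2.2 PROBLEM SETUP

The dataset $D=(z_1,\dots,z_n)$ consists of $n\ge2$ i.i.d. examples. Every loss $f(\cdot,z)$ is convex and $L$-Lipschitz on $\mathbb R^d$. It is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The population risk, assumed finite, the empirical risk and the generalization error of an output $\hat w$ are
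$$R(w)=\mathbb E_zf(w,z),\qquad R_D(w)=\frac1n\sum_{i=1}^nf(w,z_i),\qquad \epsilon_{\rm gen}(\hat w)=\mathbb E[R(\hat w)-R_D(\hat w)].$$

**Definition 1 (Uniform Stability).** An algorithm $\mathcal A$ is $\epsilon$-uniformly stable if $\mathbb E[f(\mathcal A(D),z)-f(\mathcal A(D'),z)]\le\epsilon$ for all $z$ and all $D,D'$ that differ in one example.

Such an algorithm satisfies $|\epsilon_{\rm gen}|\le\epsilon$ (Hardt et al., 2016, Theorem 2.2).

### 2.3 ZO GRADIENT ESTIMATION

For $\mu>0$ and $u\sim\mathrm N(0,\mathbf I)$, the 2-point estimate is
$$\hat\nabla f(w,z)=\frac{f(w+\mu u,z)-f(w-\mu u,z)}{2\mu}\,u .$$
Its mean is $\nabla f_\mu(w,z)$, where $f_\mu(w,z)=\mathbb Ef(w+\mu u,z)$ is convex, $L$-Lipschitz and satisfies $f\le f_\mu\le f+\mu L\sqrt d$ (Nesterov & Spokoiny, 2017). Let $\Phi=\frac1n\sum_if_\mu(\cdot,z_i)$.

ZO-SGD starts at a fixed $w_0$. At each step it draws a uniform index $i_t$ and a fresh direction, and sets
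$$w_{t+1}=w_t-\alpha\hat\nabla f(w_t,z_{i_t}).$$
ZO-GD applies the same estimate to $R_D$. We write $\bar w_T=\frac1T\sum_{t<T}w_t$.

## 3 A GENERALIZATION ANALYSIS FRAMEWORK FOR RANDOM DIRECTIONS

We view the random estimate as a gradient plus isotropic noise whose amplitude depends on the data. The first lemma bounds the expansion that this noise causes. All proofs are in the appendices.

**Lemma 1 (Second Moments).** *Every odd Lipschitz function $a:\mathbb R^d\to\mathbb R$ satisfies $\mathbb Ea(u)^2\le\mathbb E\|\nabla a(u)\|^2$ and $\mathbb E[a(u)^2\|u\|^2]\le d_+\mathbb E\|\nabla a(u)\|^2$. Hence $\mathbb E\|\hat\nabla f\|^2\le d_+L^2$. If $f$ is $\beta$-smooth and both estimates use the same direction, then*
$$\mathbb E\|\hat\nabla f(w,z)-\hat\nabla f(w',z)\|^2\le\beta d_+\langle w-w',\nabla f_\mu(w,z)-\nabla f_\mu(w',z)\rangle .$$

The next lemma separates the noise from its amplitude. The remainder has second moment of order $\log d$ rather than $d$.

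**Lemma 2 (Decoupling).** *Fix $w$ and $D$, and let $\hat g$ be the estimate used by ZO-SGD or ZO-GD. On an extended probability space, $\hat g=G+s\xi$, where $\xi\sim\mathrm N(0,\mathbf I)$ is independent of the scalar $s$, and*
$$\mathbb EG=\nabla\Phi(w),\qquad\mathbb E\|G\|^2\le CL^2\log(2d),\qquad\mathbb Es^2\le3L^2 .$$

In high dimension, the noise acts as a deterministic outward force on the radius of a large block of coordinates.

**Lemma 3 (High-Dimensional Limit).** *Fix $k$, $\tau$, $\beta$, a dataset $D$ and functions $F_z$. Suppose that, for every $d>k$, the loss $f(w,z)=F_z(\|v\|,X)$ is 1-Lipschitz and $\beta$-smooth in $w=(v,X)\in\mathbb R^{d-k}\times\mathbb R^k$. Let $(\rho,X)$, with $\rho>0$, solve on $[0,\tau]$ the system*
$$\dot X=-\frac1n\sum_{z\in D}\nabla_XF_z,\qquad\dot\rho=\frac1n\sum_{z\in D}\Big(-\partial_\rho F_z+\frac{\|\nabla F_z\|^2}{2\rho}\Big).\tag{1}$$
*Run ZO-SGD with $\alpha=1/d$ and $\mu\le1/d$ from a point with $(\|v_0\|,X_0)=(\rho(0),X(0))$. Then $\max_{j\le\tau d}\|(\|v_j\|,X_j)-(\rho,X)(j/d)\|\to0$ in probability as $d\to\infty$, uniformly in $\mu$.*

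Finally, we can design solutions of (1) first and construct the loss afterwards.

**Lemma 4 (Interpolation; Taylor et al., 2017; Azagra & Mudarra, 2017).** *Let $(w_i,f_i,g_i)$ be a bounded family with all $g_i$ in a compact convex set $\mathcal G$. Suppose that for all $i,j$,*
$$f_j-f_i-\langle g_i,w_j-w_i\rangle\ge\|g_j-g_i\|^2/(2\beta).\tag{2}$$
*Put $H(g)=\sup_j\{\langle g,w_j\rangle-f_j+\|g-g_j\|^2/(2\beta)\}$ and $\tilde f(w)=\max_{g\in\mathcal G}\{\langle g,w\rangle-H(g)\}$. Then $\tilde f$ is convex and $\beta$-smooth, its gradient is the maximizer, $\tilde f(w_i)=f_i$ and $\nabla\tilde f(w_i)=g_i$.*

## 4 APPLICATIONS

### 4.1 STABILITY BELOW THE THRESHOLD

**Theorem 1.** *For every $\mu>0$, the last iterate of ZO-SGD is $\epsilon$-uniformly stable with*

- *$\epsilon=4L^2\alpha T/n+2L^2\alpha\sqrt{d_+T/n}$, if the loss is $\beta$-smooth and $\alpha\beta d_+\le2$;*
- *$\epsilon=4L^2\alpha T/n+2L^2\alpha\sqrt{d_+T}$, in all cases.*

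**Remark 1.** The proof is the mean-square argument of Lei & Ying (2020) and Bassily et al. (2020), and we claim no novelty for it. We include it because the constant 2 turns out to be exact.

### 4.2 GENERALIZATION AT EVERY STEP SIZE

At the standard tuning, $\alpha\sqrt{dT}$ is of constant order, so the second bound of Theorem 1 does not vanish as $n$ grows. The following bound does.

**Theorem 2.** *For every convex $L$-Lipschitz loss and all $\alpha,\mu,d,T$, both ZO-SGD and ZO-GD satisfy*
$$|\epsilon_{\rm gen}(w_T)|\le CL^2\,\frac{\alpha T+\alpha\sqrt{dT}}{\sqrt n}\,\log^2n,$$
*where $C$ is an absolute constant.*

### 4.3 OVERFITTING ABOVE THE THRESHOLD

**Theorem 3.** *Fix $\chi\in(0,2]$ and $b_0>\frac32+\frac1\chi$. There are $c,n_0>0$, depending only on $\chi$ and $b_0$, for which the following holds. Let $n\ge n_0$, $\tau\in\mathbb N$ and $b\ge b_0$, and let $d$ be sufficiently large in terms of these. Suppose that $T=\tau d$, $\alpha\beta d=b$ and $\mu\le\alpha L$. Consider nonnegative, convex, $L$-Lipschitz, $\beta$-smooth losses with $\alpha\operatorname{tr}\nabla^2f\le\chi$ almost everywhere.*

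*(a) For some such loss and some distribution, both outputs $\hat w\in\{w_T,\bar w_T\}$ of ZO-SGD satisfy*
$$\min\{\epsilon_{\rm gen}(\hat w),\ \mathbb ER(\hat w)-R(w_0)\}\ge\frac{cL^2\alpha T}{\log^{14}(n\tau)}\min\Big\{\frac{\sqrt{\alpha\beta T}}n,\frac1{\sqrt n},\frac1{\sqrt\tau}\Big\}-L^2\alpha d .$$

*(b) For some such loss, the last iterate is not $\epsilon$-uniformly stable for any $\epsilon<cL^2\alpha\sqrt{dT}/\log^{14}(n\tau)-L^2\alpha d$.*

**Remark 2.** Taking $\chi=2$ allows every $b_0>2$, which matches Theorem 1. Taking $\chi$ small gives the claim about the Hessian trace. The subtracted term $L^2\alpha d$ is already present in the optimization error (3) below.

**Remark 3.** The linear loss $f(w,z)=Lzw^{(1)}$, with $z$ a uniform sign, has $\epsilon_{\rm gen}(w_T)=L^2\alpha T/n$. Suppose that $\alpha\beta d\ge b_0>2$ and $\alpha\beta T\ge n$; the second condition is automatic if $T\ge dn$. Then Theorems 1–3 show that the worst-case generalization error in high dimension is
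$$L^2\alpha T\Big(\frac1n+\frac1{\sqrt{\max\{n,T/d\}}}\Big),$$
up to logarithmic factors and the additive term $L^2\alpha d$. The upper bounds used here do not need smoothness.

### 4.4 EXCESS RISK

Let $L=1$, $\mu\le\alpha$ and $\mathcal E=\mathbb ER(\bar w_T)-\min_{\|w-w_0\|\le1}R(w)$. For every $\|w^*-w_0\|\le1$, the usual regret argument gives, regardless of $\beta$,
$$\frac1T\sum_{t<T}\mathbb E[R_D(w_t)-R_D(w^*)]\le\frac1{2\alpha T}+4\alpha d .\tag{3}$$

**Corollary 1 (Sharp Threshold).** *Fix $\eta>0$. Run ZO-SGD with $T=dn$ and $\alpha=1/(d\sqrt n)$, so that (3) is $O(n^{-1/2})$. For all large $n$ and then all large $d$:*

- *if $\beta\le(2-\eta)\sqrt n$, every $\beta$-smooth problem has $\mathcal E\le C/\sqrt n$;*
- *if $\beta\ge(2+\eta)\sqrt n$, some $\beta$-smooth problem has $\mathcal E\ge c(\eta)/\log^{14}n$.*

With the same $\alpha$ and $T$, SGD and coordinate-wise ZO-SGD with small $\mu$ have generalization error $O(n^{-1/2})$ for all $\beta\le2d\sqrt n$ (Hardt et al., 2016; Liu et al., 2024, Theorem 3). The failure is therefore caused by the estimator.

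**Corollary 2 (Sample Complexity).** *Fix $\eta>0$, and let $\alpha=\varepsilon/d$ and $T=d/\varepsilon^2$, where $\varepsilon^{-2}$ is a large integer. Consider the sample size $n\ge n_0$ that guarantees $\mathcal E=O(\varepsilon)$.*

- *For ZO-SGD and ZO-GD, $n=\tilde O(\varepsilon^{-4})$ suffices in every dimension, without smoothness.*
- *For ZO-SGD with $\beta\le(2-\eta)/\varepsilon$ and large $d$, $n=O(\varepsilon^{-2})$ suffices.*
- *For ZO-SGD with $\beta\ge(2+\eta)/\varepsilon$ and large $d$, $n=\tilde\Omega(\min\{\sqrt\beta\,\varepsilon^{-5/2},\varepsilon^{-4}\})$ is necessary.*

**Remark 4.** The sample complexity thus jumps from $\varepsilon^{-2}$ to at least $\tilde\Omega(\varepsilon^{-3})$ at the threshold, and equals $\varepsilon^{-4}$ up to logarithms once $\beta\ge\varepsilon^{-3}$. The same query budget buys order $\varepsilon^{-2}$ coordinate-wise steps. With that many steps of size $\Theta(\varepsilon)$ and no smoothness bound, even exact GD needs a sample size that grows with $d$ (Schliserman et al., 2024; Livni, 2024). Random-direction ZO-GD does not.

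## 5 CONCLUSION

The expansion caused by random directions produces real overfitting on smooth convex losses, starting at $\alpha\beta d=2$. Because it acts through a single scalar, convexity still gives a dimension-free guarantee beyond that point.

Several questions remain. Our bounds do not match in general when $\alpha\beta d>2$ and $\alpha\beta T\ll n$. The lower bound concerns unconstrained ZO-SGD with one example and one direction per step. We have not optimized its logarithms or quantified the dimension that it needs.

## A PROOF OF THE ANALYSIS FRAMEWORK

Notation introduced in an appendix is local to it.

**Proof of Lemma 1.** An odd function has mean zero, so the first claim is the Gaussian Poincaré inequality. Let $A^2=\mathbb E[a^2\|u\|^2]$ and $J^2=\mathbb E\|\nabla a\|^2$. Gaussian integration by parts gives
$$A^2=d\,\mathbb Ea^2+2\mathbb E[a\langle u,\nabla a\rangle]\le dJ^2+2AJ,$$
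so $A\le(1+\sqrt{d+1})J$. The difference quotient in $\hat\nabla f$ is odd and $L$-Lipschitz in $u$, which gives $\mathbb E\|\hat\nabla f\|^2\le d_+L^2$.

For the last claim, let $a$ be the difference of the quotients at $w$ and $w'$. Then
$$J^2\le\mathbb E\|\nabla f(w+\mu u,z)-\nabla f(w'+\mu u,z)\|^2 .$$
By co-coercivity of smooth convex gradients, this is at most $\beta\langle w-w',\nabla f_\mu(w,z)-\nabla f_\mu(w',z)\rangle$. □

**Proof of Lemma 2.** Write $\hat g=au$. Given the sampled example, $a$ is odd and $L$-Lipschitz in $u$. Hence $\mathbb Ea^2\le L^2$, and $\mathbb Ea^4\le CL^4$ by Gaussian concentration. Let $N$ be the integer nearest to $a\sqrt d/L$, and put $s=LN/\sqrt d$. Then $\mathbb Es^2\le3L^2$, $\mathbb Es^4\le CL^4$ and $\mathbb E\|(a-s)u\|^2\le L^2/4$.

Let $p_j=\mathbb P(N=j)$. Given $N=j$, the law of $u$ has density at most $1/p_j$ with respect to $\mathrm N(0,\mathbf I)$. Talagrand's (1996) inequality states that $W_2^2(\nu,\mathrm N(0,\mathbf I))\le2\,\mathrm{KL}(\nu\,\|\,\mathrm N(0,\mathbf I))$. It gives a vector $\xi$ that is standard Gaussian given $N=j$ and satisfies
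$$\mathbb E[\|u-\xi\|^2\mid N=j]\le2\log(1/p_j).$$
In particular, $\xi$ is independent of $s$.

Use $p\log(1/p)\le p\log(1/p')+p'$ with $p'=(1+j^4)^{-1}$, and $\log(1+N^4)\le2\log d+2s^2/L^2$. This gives
$$\mathbb E[s^2\|u-\xi\|^2]\le2\mathbb E[s^2\log(1+N^4)]+\frac{2L^2}d\sum_j\frac{j^2}{1+j^4}\le CL^2\log(2d).$$
Take $G=(a-s)u+s(u-\xi)$. Its mean is $\mathbb E\hat g$, because $\mathbb E[s\xi]=0$. □

**Proof of Lemma 3.** Write the estimate as $au$, where $a=\langle g,u\rangle+r(u)$ and $g=\nabla f(w,z)$. The remainder is odd and satisfies $\|\nabla r(u)\|\le\beta\mu\|u\|$. By Lemma 1, $\mathbb Er^2\le\beta^2/d$ and $\mathbb E[r^2\|u\|^2]\le6\beta^2$. If $u_v$ denotes the $v$-block of $u$, it follows that
$$\mathbb E[au]=g+O(d^{-1/2}),\qquad\mathbb E[a^2\|u_v\|^2]=d\|g\|^2+O(\sqrt d).$$

One step changes $\|v\|^2$ by $-\frac2da\langle v,u_v\rangle+\frac1{d^2}a^2\|u_v\|^2$. Stop the process when $\|v\|$ leaves $[\frac12\min\rho,2\max\rho]$. Until then, the increment of $(\|v\|^2,X)$ has conditional mean $d^{-1}(\mathcal V+O(d^{-1/2}))$, where $\mathcal V$ is the vector field (1) in the coordinates $(\rho^2,X)$. Its conditional second moment is $O(d^{-2})$, since $a$ is sub-Gaussian.

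By Doob's inequality, the martingale part is uniformly $O(d^{-1/2})$ in $L^2$ over $\tau d$ steps. The field $\mathcal V$ is bounded and Lipschitz on this region. The discrete Gronwall inequality therefore gives the convergence up to the stopping time. It also shows that the stopping time is reached with probability tending to zero. □

**Proof of Lemma 4.** The function $H$ is $1/\beta$-strongly convex. So its conjugate over $\mathcal G$ is convex and $\beta$-smooth, with the maximizer as gradient. By (2), $H(g_i)=\langle g_i,w_i\rangle-f_i$. Also $H(g)\ge\langle g,w_i\rangle-f_i$ for every $g$. Hence the maximum defining $\tilde f(w_i)$ equals $f_i$ and is attained at $g_i$. □

## B PROOF OF STABILITY BELOW THE THRESHOLD

**Proof of Theorem 1.** Run the algorithm on $D$ and $D'$ with the same indices and directions, and let $\delta_t=w_t-w_t'$. Condition on the past.

If the sampled examples agree and $\alpha\beta d_+\le2$, Lemma 1 gives
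$$\mathbb E\|\delta_{t+1}\|^2\le\|\delta_t\|^2-\alpha(2-\alpha\beta d_+)\langle\delta_t,\nabla f_\mu(w_t,z)-\nabla f_\mu(w_t',z)\rangle\le\|\delta_t\|^2 .$$
Without the step-size condition, monotonicity of $\nabla f_\mu$ still bounds the increase by $4\alpha^2d_+L^2$. With probability $1/n$ the examples differ, and the increase is at most $4\alpha L\|\delta_t\|+4\alpha^2d_+L^2$.

Thus $A=\max_{t\le T}\|\delta_t\|_{L^2}$ satisfies
$$A^2\le\frac{4\alpha LT}nA+4\kappa\alpha^2d_+L^2T,$$
with $\kappa=1/n$ in the first case and $\kappa=1$ in the second. Solving for $A$ and multiplying by $L$ gives both bounds. □

## C PROOF OF GENERALIZATION AT EVERY STEP SIZE

Let $\Lambda=L(\alpha T+\alpha\sqrt{dT})$. Splitting the updates into drift and martingale parts gives $\|w_T-w_0\|_{L^2}\le C\Lambda$.

### C.1 A BROWNIAN REPRESENTATION

Let $B$ be a standard Brownian motion in $\mathbb R^d$, independent of $D$, and put $\theta_0=0$. Generate step $t$ as follows.

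1. Draw $s_t$ from its law in Lemma 2, and put $\theta_{t+1}=\theta_t+\alpha^2s_t^2$.
2. Define $\xi_t$ by $\alpha s_t\xi_t=B(\theta_{t+1})-B(\theta_t)$, using a fresh Gaussian if $s_t=0$.
3. Draw $G_t$ from its conditional law given $(w_t,D,s_t,\xi_t)$.

By the strong Markov property, this reproduces the law of the algorithm, and
$$w_t=w_0-\alpha\sum_{l<t}G_l-B(\theta_t).$$
The history at time $t$ includes $D$ and the path of $B$ up to $\theta_t$. With respect to it, $B(\theta_t)$ is a martingale and $G_t$ has conditional mean $\nabla\Phi(w_t)$.

Round $\theta_t$ down to a multiple $\hat\theta_t$ of $\delta=3\alpha^2L^2T/n^4$. Then $\mathbb E\theta_t/\delta\le n^4$. The event $\{\theta_t\ge j\delta\}$ is independent of the increments of $B$ after time $j\delta$, so
$$\mathbb E\|B(\theta_t)-B(\hat\theta_t)\|^4\le\sum_{j\ge0}\mathbb P(\theta_t\ge j\delta)\,\mathbb E\sup_{x\le\delta}\|B(x)\|^4\le Cn^4d^2\delta^2\le C(\Lambda/n)^4.\tag{4}$$

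### C.2 A COARSE REFERENCE RUN

Draw $\lfloor n/2\rfloor$ uniform indices $\iota_0,\iota_1,\dots$, independently of each other and of everything else. Fix $k\le\min\{d,n/2\}$. Split the iterations into $J\le k$ consecutive blocks $[t_j,t_{j+1})$ of length at most $\lceil T/k\rceil$. Put $h_j=\alpha(t_{j+1}-t_j)$ and
$$x_j=w_0-\sum_{l<j}h_l\nabla f_\mu(x_l,z_{\iota_l})-B(\hat\theta_{t_j}),\qquad x^{(k)}=x_J .$$

**Lemma 5.** $\|w_T-x^{(k)}\|_{L^2}^2\le C\Lambda^2\log(n)/k$.

*Proof.* Let $e_j=B(\theta_{t_j})-B(\hat\theta_{t_j})$ and $E_j=w_{t_j}-x_j+e_j$. The Brownian terms cancel, so $E_0=0$ and
$$E_{j+1}-E_j=h_j\nabla f_\mu(x_j,z_{\iota_j})-\alpha\sum_{t_j\le t<t_{j+1}}G_t .$$
Within block $j$, write $w_t-w_{t_j}=-Y_t-Z_t$, where $Y_t=\alpha\sum_{t_j\le l<t}G_l$ and $Z_t=B(\theta_t)-B(\theta_{t_j})$. By Lemma 2,
$$\|Y_t\|_{L^2}\le\upsilon_j:=Lh_j+CL\sqrt{\alpha h_j\log(2d)} .$$
Since $\log(2d)/d\le\log(2k)/k$, we have $\sum_j\upsilon_j^2\le C\Lambda^2\log(n)/k$. Expanding the square gives
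$$\mathbb E\|E_{j+1}\|^2-\mathbb E\|E_j\|^2\le2\alpha\sum_{t_j\le t<t_{j+1}}\mathbb E\langle E_j,\nabla\Phi(x_j)-\nabla\Phi(w_t)\rangle+4\upsilon_j^2 .\tag{5}$$

By convexity, the inner product is at most $\Phi(x_j+E_j)-\Phi(x_j)+\Phi(w_t-E_j)-\Phi(w_t)$. By the Lipschitz property, this is at most
$$[\Phi(w_{t_j})-\Phi(w_{t_j}-Z_t)]+[\Phi(x_j-Z_t)-\Phi(x_j)]+2L\|Y_t\|+2L\|e_j\| .$$
The first bracket has nonpositive mean by Jensen's inequality. The second vanishes at $t=t_j$ and is a submartingale in $t$. Its mean is therefore at most $I_j:=\mathbb E[\Phi(x_j-Z_{t_{j+1}})-\Phi(x_j)]$, which is nonnegative.

The numbers $I_j$ telescope. Indeed, $x_j-Z_{t_{j+1}}$ is within $Lh_j+\|e_j\|+\|e_{j+1}\|$ of $x_{j+1}$, so (4) gives
$$\sum_jI_j\le\mathbb E[\Phi(x_J)-\Phi(w_0)]+L^2\alpha T+CLk\Lambda/n\le CL\Lambda .$$
Each block has at most $T/k$ indices $t\ne t_j$. Summing (5),
$$\mathbb E\|E_J\|^2\le\frac{2\alpha T}k\sum_jI_j+8\sum_j\upsilon_j^2+\frac{C\Lambda^2}n\le\frac{C\Lambda^2\log n}k .$$
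Together with (4), this proves the lemma. □

### C.3 CHAINING

Let $\mathcal I$ be the set of the indices $\iota_l$, and define
$$\Gamma(w)=R(w)-\frac1{n-|\mathcal I|}\sum_{i\notin\mathcal I}f(w,z_i).$$
The set $\mathcal I$ is independent of $(D,w_T)$ and has a permutation-invariant law. Hence $\mathbb E\Gamma(w_T)=\epsilon_{\rm gen}(w_T)$, and also $\mathbb E\Gamma(w_0)=0$. Let $\mathcal F$ be generated by $B$, the indices $\iota_l$ and the examples $(z_i)_{i\in\mathcal I}$. Given $\mathcal F$, the remaining examples are i.i.d., and there are at least $n/2$ of them.

**Lemma 6.** *Suppose that $X$ and $X'$ are determined by $\mathcal F$ and a random vector $N\in\mathbb Z^k$ with $\mathbb E\|N\|_1\le Ckn^4$. Then*
$$|\mathbb E[\Gamma(X)-\Gamma(X')]|\le CL\|X-X'\|_{L^2}\sqrt{k\log(n)/n}.$$

*Proof.* For a fixed value $\nu$ of $N$, let $A_\nu=(\Gamma(X_\nu)-\Gamma(X'_\nu))/(L\|X_\nu-X'_\nu\|)$, with $0/0=0$. By Hoeffding's lemma, $A_\nu$ is sub-Gaussian given $\mathcal F$, with variance proxy $2/n$. So $\mathbb Ee^{nA_\nu^2/8}\le\sqrt2$.

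Let $\ell(\nu)=\sum_i\log(2(|\nu_i|+2)^2)$, so that $\sum_\nu e^{-\ell(\nu)}\le1$. Jensen's inequality gives
$$\mathbb E[nA_N^2/8-\ell(N)]\le\log\sum_\nu e^{-\ell(\nu)}\,\mathbb Ee^{nA_\nu^2/8}\le1,$$
and also $\mathbb E\ell(N)\le Ck\log n$. The Cauchy–Schwarz inequality finishes the proof. □

**Proof of Theorem 2.** The point $x^{(k)}$ is determined by $\mathcal F$ and the at most $k$ integers $\hat\theta_{t_j}/\delta$, $j\ge1$. Let $k_*$ be the largest power of two not exceeding $\min\{d,n/2\}$, and consider the chain $w_0,x^{(1)},x^{(2)},x^{(4)},\dots,x^{(k_*)}$. By Lemmas 5 and 6, each of its $O(\log n)$ links changes $\mathbb E\Gamma$ by at most $CL\Lambda\log(n)/\sqrt n$.

If $d\ge n/2$, then $k_*>n/4$. Since $\Gamma$ is $2L$-Lipschitz, Lemma 5 gives the same bound for the passage from $x^{(k_*)}$ to $w_T$.

If $d<n/2$, then $k_*>d/2$. Round $w_T$ to the lattice $w_0+(\Lambda/\sqrt{nd})\mathbb Z^d$, which moves it by at most $\Lambda/\sqrt n$. The rounded point is described by $d$ integers whose average absolute value has mean $O(\sqrt n)$. One more application of Lemmas 5 and 6 links it to $x^{(k_*)}$ at the same cost. □

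## D PROOF OF OVERFITTING ABOVE THE THRESHOLD

We first build a convex function whose gradient flow writes a codeword of the unseen labels when a radius $\rho$ follows a suitable train of pulses. We then prescribe per-example gradients whose noise drives $\rho$ along that train, and check that they extend to a smooth convex loss.

### D.1 NORMALIZATION AND PARAMETERS

Rescaling $w$ by $L\alpha d$ and $f$ by $L^2\alpha d$, we may assume that $L=1$, $\alpha=1/d$, $\beta=b$ and $\mu\le1/d$. By translation, we may also choose $w_0$.

Fix $g_0>0$ and $\chi'$ with $4g_0<\chi'<\chi$ and $\frac32+\frac1{4g_0}<b_0$. Put $\lambda=\frac12-g_0>0$. Then
$$4+\lambda/g_0<2b_0 .\tag{6}$$

Let $q=\lceil C_0\log(n\tau)\rceil$. Below, $C$ depends only on $\chi$ and $b_0$, and $o(1)$ denotes a quantity that is uniformly as small as we wish once $C_0$ and $n_0$ are large. For $b\in[b_0,b_0n]$ we prove parts (a) and (b) with the respective lower bounds
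$$cq^{-14}\sqrt{\tau/b}\,\min\{1,b\tau/n\}-1\qquad\text{and}\qquad cq^{-14}\sqrt{\tau/b}-1 .\tag{7}$$
A loss with a smaller smoothness constant is also $b$-smooth. So Theorem 3 follows on replacing $b$ by $\min\{b,\max\{b_0,n/\tau\}\}$ for (a), and by $b_0$ for (b).

If $\tau<q^{16}$, the bounds (7) are negative for $c\le 1$, and $f\equiv0$ works. Assume that $\tau\ge q^{16}$, and set
$$m=\Big\lfloor\frac{b\tau}{q^7}\Big\rfloor,\quad\gamma=\frac bq,\quad t_a=\frac\tau{17m},\quad\omega=\frac{4q^2}{t_a},\quad\Delta=\frac1{bq^2},\quad r=\frac\Delta q .$$
Then $m\ge q^9$ and $\omega\le68\gamma/q^4$.

An example is a pair $z=(i,i')\in\mathcal Z=\{0,\dots,m\}\times[N]$. The *label* $i$ takes each value in $[m]$ with probability $1/\max\{m,2n\}$, and is 0 otherwise. The identifier $i'$ is independent and uniform, and $N\ge n$ is chosen at the end. Call $D$ *regular* if its examples are distinct. Let $V_D\subseteq[m]$ be the set of labels absent from $D$.

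### D.2 A CONVEX WRITING MECHANISM

Choose words in $[2^{16}]^m$, one for each $V\subseteq[m]$, so that any two agree in at most $m/8$ positions. A greedy choice works, because each word excludes at most a fraction $2^m2^{-16m/8}=2^{-m}$ of all words. View the word for $V$ as a set of $m$ *cells* in $\mathcal K=[m]\times[2^{16}]$, with indicator vector $\mathbf 1_V$.

Give the cells distinct addresses $a^k\in\{\pm1\}^q$. For a register $h\in\mathbb R^q$ and a memory $M\in\mathbb R^{\mathcal K}$, put
$$\ell_k(h)=\frac{2r}\Delta\big(\langle a^k,h\rangle-(q-1)\Delta\big),\qquad W_0(h,M)=\max\big\{0,\max_k(\ell_k(h)-M_k)\big\}.$$
Each affine piece is $\sqrt2$-Lipschitz. Let $W$ be the Moreau envelope of $W_0$ with parameter $r/16$. It is convex and $16/r$-smooth, and $0\le W\le W_0$. Its gradient is a subgradient of $W_0$ at a nearby point, at which every $\ell_k-M_k$ differs by at most $r/8$.

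Write $p=\rho-\frac14$. With two more scalars, a filter $y$ and a clock $\theta$, define
$$\psi=\frac\omega2p^2+\frac\omega2(p-y)^2+\frac{\theta^2}{2\tau}+\frac\gamma{2q}\sum_{j=1}^q\big(|p-h_j|-4j\Delta\big)_+^2+\frac r{16t_a}W(h,M).$$
This function of $(\rho,y,\theta,h,M)$ is convex and $C\gamma$-smooth.

### D.3 REFERENCE TRAJECTORIES

Let $P$ be $\operatorname{sech}$ times a smooth cutoff that equals 1 on $[-q+2,q-2]$ and vanishes outside $[-q+1,q-1]$. Outside the first interval, $P$ and its first three derivatives are $O(e^{-q})$. Let $P_*=\max(P+P')\in[1,2]$.

A *pulse of height $A$* occupies a time slot of length $2q/\omega$ with center $t_c$. On this slot,
$$y(t)=\frac A{P_*}P(\omega(t-t_c)),\qquad p=y+\dot y/\omega .$$
Thus $p$ leaves 0, reaches the extreme value $A$ and returns to 0. All our heights satisfy $|A|\le6q\Delta$. Since $\operatorname{sech}+\operatorname{sech}'\ge0$, any excursion of $p$ to the opposite side is at most $C|A|e^{-q}\le\Delta$.

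Fix a regular $D$. Divide $[0,\tau]$ into $m$ cycles of length $17t_a$, one for each cell $k$ in the word for $V_D$. The cycle for $k$ has two phases.

- *Addressing* lasts $t_a$. For $j=q,q-1,\dots,1$, play a pulse of height $-(4j+2)\Delta$ and then a pulse of height $(4j+a^k_j)\Delta$.
- *Writing* lasts $16t_a$, with $p=y=0$.

This defines $y(t)$, $\rho(t)=\frac14+p(t)$ and $U=\dot p$. Note that $\dot y=-\partial_y\psi$. Let $(\theta,h,M)$ follow the negative gradient of $\psi$ from $(1/q,0,0)$. Among these variables, only $\theta(t)=e^{-t/\tau}/q$ moves during $[0,1/\gamma]$.

**Lemma 7.** *Along this trajectory, $|p|$, $|U|$, $\psi$ and $\|\nabla\psi\|$ are $O(1/q)$. Moreover,*
$$\langle\mathbf 1_{V_D},M(t)\rangle\ge r\lfloor mt/\tau\rfloor,\qquad\langle\mathbf 1_V,M(t)\rangle\le3rm/16\quad\text{for }V\ne V_D .$$

*Proof.* We have $|p|,|y|\le6q\Delta$ and $|U|\le C\omega q\Delta$. The $W$-term moves $h_j$ at speed at most $\Delta/(8q^2t_a)$, hence by at most $\Delta/(8q)$ per cycle. When $|p-h_j|-4j\Delta$ is positive, the $j$-th term of the sum pulls it back at rate $\gamma/q$. Therefore
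$$|p-h_j|-4j\Delta\le\frac q\gamma\,C\omega q\Delta\le\frac\Delta{8q}\quad\text{at all times.}\tag{8}$$
In particular, $|h_j|\le11q\Delta$. Also $M$ is nondecreasing, and the sum of its entries grows at rate at most $r/(16t_a)$. Substituting the parameters gives the $O(1/q)$ bounds.

*The register receives the address.* Fix a cycle and an index $j$. At the extreme of the $j$-th negative pulse, (8) gives $h_j\le-\Delta$. For the rest of the cycle, $p\le(4j+a_j^k)\Delta$. So the $j$-th term never pushes $h_j$ upward when $h_j\ge a^k_j\Delta$, and $h_j\le a_j^k\Delta+\Delta/(8q)$ until the cycle ends.

At the extreme of the following positive pulse, (8) gives $h_j\ge a^k_j\Delta-\Delta/(8q)$. For the rest of the cycle, $p\ge-(4j-2)\Delta$. So $h_j-p<4j\Delta$, and the $j$-th term never pushes $h_j$ downward. Hence $|h_j-a^k_j\Delta|\le\Delta/(4q)$ throughout the writing phase.

*The addressed cell is written.* In that phase, $\ell_k\ge3r/2$ and $\ell_{k'}\le-3r/2$ for all $k'\ne k$. Thus only $M_k$ moves, and it moves at the full speed $r/(16t_a)$ while $M_k\le r$. It gains at most $r$ and ends the phase at $r$ or above. This gives the first inequality.

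All addressing phases together add at most $rm/16$ to the sum of the entries of $M$. Distinct words share at most $m/8$ cells, which gives the second inequality. □

Pulses of all heights almost solve one autonomous Lipschitz equation. Indeed, let
$$G(y,y')=-y+2\min\{y'^2,y^2\}/y,\qquad G(0,y')=0 .$$
This function is Lipschitz, $G(Ay,Ay')=AG(y,y')$ for every real $A$, and $\operatorname{sech}''=G(\operatorname{sech},\operatorname{sech}')$. Hence
$$U=\omega\big[(p-y)+G(y,p-y)\big]+\mathsf e_D(t),\tag{9}$$
where the residual $\mathsf e_D$ comes only from the cutoffs. It vanishes on $[0,1/\gamma]$, and its size and its Lipschitz constant in $t$ are at most $e^{-q/2}$. So the data need only supply a tiny seed, which the dynamics amplify.

### D.4 PRESCRIBING THE GRADIENTS

Add a record $x\in\mathbb R^{\mathcal Z}$ of the dataset. The full parameter is $w=(v,y,\theta,h,M,x)$, where $v$ takes all remaining coordinates and $\rho=\|v\|$.

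Let $\phi=\rho^2-\lambda\rho+\psi$. By (1), the radius has velocity $U$ exactly when the mean squared gradient equals $2\rho(U+\partial_\rho\phi)$. The part of this that $\nabla\phi$ does not supply is
$$S:=2\rho(U+\partial_\rho\phi)-\|\nabla\phi\|^2=\lambda(2\rho-\lambda)+2\rho U+2(\lambda-\rho)\partial_\rho\psi-\|\nabla\psi\|^2 .\tag{10}$$
By Lemma 7, $S=\lambda g_0+O(1/q)$. The number $\zeta=\sqrt{S(0)}$ does not depend on $D$. Define
$$f^0_z=\phi+\frac\gamma2\|x\|^2-\zeta x_z,\qquad\pi=\frac1n\sum_{z\in D}\mathbf e_z,\qquad x(t)=\xi(t)\pi,\qquad\xi(t)=\frac\zeta\gamma(1-e^{-\gamma t}).$$
Define $s(t)$ by $\zeta+s>0$ and
$$(1-1/n)(\zeta+s)^2=S-(\zeta-\gamma\xi)^2/n .\tag{11}$$

Only the clock affects $S$ on $[0,1/\gamma]$, so $|S(t)-S(0)|\le(C/q)\min\{1,\gamma t\}$. Also
$$(1-1/n)\big((\zeta+s)^2-\zeta^2\big)=S(t)-S(0)+\zeta^2(1-e^{-2\gamma t})/n .$$
It follows that
$$|s|\le o(1)\min\{1,\gamma t\}\le\gamma\xi/2 .\tag{12}$$

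Fix $z\in\mathcal Z$. For every regular $D$ containing $z$, every $t\in[0,\tau]$ and every unit vector $\hat v$, take the trajectory point $w$ with $v=\rho(t)\hat v$. Prescribe at this point
$$\text{the value }f^0_z(w)\quad\text{and the gradient}\quad g=\nabla f^0_z(w)-s\nu,\tag{13}$$
where $\nu=\mathbf e_z-\pi$ lies in the $x$-block.

The vectors $\nu$ average to zero over $z\in D$. The $x$-block of $g$ is $(\gamma\xi-\zeta)\pi-(\zeta+s)\nu$, with $\nu\perp\pi$, $\|\pi\|^2=1/n$ and $\|\nu\|^2=1-1/n$. So (10) and (11) give $\|g\|^2=2\rho(U+\partial_\rho\phi)$. Consequently, *the reference trajectory solves (1) for any loss that is radial in $v$ and has the gradients (13).*

**Lemma 8.** *For each $z$, the family (13) satisfies (2) with $\beta$ replaced by $b_1=b-\gamma$.*

*Proof.* Take two points, arising from $(D,t,\hat v)$ and $(D',t',\hat v')$. Primes refer to the second point, and $\delta$ denotes the second minus the first. Let $\mathcal B_\psi\ge0$ be the Bregman divergence of $\psi$ between them, linearized at the first, and put $\mathcal B=\mathcal B_\psi+\frac\gamma2\|\delta x\|^2$. Smoothness and the quadratic terms of $\psi$ give
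$$\|\delta\nabla\psi\|^2\le C\gamma\mathcal B_\psi,\qquad\mathcal B_\psi\ge\frac\omega2(\delta p)^2+\frac\omega2(\delta p-\delta y)^2+\frac{(t-t')^2}{16q^2\tau^3}.\tag{14}$$
Since $z$ belongs to both datasets,
$$\langle\nu,\delta x\rangle=\tfrac12\xi'\|\delta\pi\|^2,\qquad\|\delta x\|^2=\frac{(\delta\xi)^2}n+\xi\xi'\|\delta\pi\|^2,\qquad\|\delta(s\nu)\|^2=\Big(1-\frac1n\Big)(\delta s)^2+ss'\|\delta\pi\|^2 .\tag{15}$$

*Step 1: the seed.* We claim that $(\delta\mathsf e)^2\le\gamma\mathcal B$. Suppose first that $D=D'$ as sets, or that $\min\{t,t'\}\le1/\gamma$. Then $|\delta\mathsf e|\le e^{-q/2}|t-t'|$, because all residuals vanish on $[0,1/\gamma]$. The last term of (14) gives the claim when $C_0$ is large.

Otherwise $\|\delta\pi\|^2\ge2/n^2$ and $\gamma\xi,\gamma\xi'\ge\zeta/2$. So $\gamma\mathcal B\ge\zeta^2/(4n^2)\ge4e^{-q}\ge(\delta\mathsf e)^2$.

*Step 2: the noise amplitude.* By (9), (14) and Step 1, $|\delta U|\le C\sqrt{\gamma\mathcal B}$. Then (10) gives
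$$|\delta S|\le(2\lambda+o(1))|\delta\rho|+C\sqrt{\gamma\mathcal B}.$$
In (11) we have $\zeta+s=\sqrt{\lambda g_0}+o(1)$, and $\gamma|\delta\xi|/n\le\gamma\|\delta x\|\le\sqrt{2\gamma\mathcal B}$. Therefore
$$|\delta s|\le\big(\sqrt{\lambda/g_0}+o(1)\big)|\delta\rho|+C\sqrt{\gamma\mathcal B}.$$

*Step 3: the case $\hat v=\hat v'$.* The left side of (2) equals $(\delta\rho)^2+\mathcal B+s\langle\nu,\delta x\rangle$. By (12) and (15), it is at least $(\delta\rho)^2+\mathcal B/2$. The same two displays give $\|\delta(s\nu)\|\le|\delta s|+\gamma\|\delta x\|/2$. The radial block and the $x$-block are orthogonal, so
$$\|\delta g\|\le\sqrt{4(\delta\rho)^2+(\delta s)^2}+C\sqrt{\gamma\mathcal B}\le\big(\sqrt{4+\lambda/g_0}+o(1)\big)|\delta\rho|+C\sqrt{\gamma\mathcal B}.$$
By the Cauchy–Schwarz inequality,
$$\|\delta g\|^2\le\big(4+\lambda/g_0+o(1)+C\gamma\big)\big((\delta\rho)^2+\mathcal B/2\big).$$
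Since $\gamma=b/q$ and $b\ge b_0$, inequality (6) makes the first factor at most $2b_1$.

*Step 4: general directions.* Let $g_\rho=\partial_\rho\phi=g_0+o(1)$. Relative to Step 3, the left side of (2) gains $g_\rho\rho'(1-\langle\hat v,\hat v'\rangle)$. The right side gains $g_\rho g_\rho'(1-\langle\hat v,\hat v'\rangle)/b_1$. This is no larger, because $0<g'_\rho\le2\rho'\le b_1\rho'$. □

### D.5 THE LOSS

Let $\rho_-=\frac14-o(1)$ be the smallest radius on any reference trajectory. The gradients (13) have squared norm $g_0/2+o(1)$, and they lie in
$$\mathcal G=\{g:\ \|g\|\le3/4,\ \|g_v\|\le\chi'\rho_-\}.$$
Lemmas 4 and 8 give a convex, $\frac34$-Lipschitz, $b_1$-smooth function $\tilde f(\cdot,z)$ with the prescribed values and gradients. In the definition of $H$, the best direction $\hat v$ is parallel to $g_v$. So $\tilde f$ depends on $v$ only through $\|v\|$, by a formula that does not involve $d$.

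For $i\in[m]$, define the convex set
$$K_i=\{M:\ \langle\mathbf 1_V,M\rangle\le rm/4\text{ for all }V\ni i\}.$$
Let $Q_i$ be the Moreau envelope of $\frac14\operatorname{dist}(\cdot,K_i)$ with parameter $1/\gamma$, and let $Q_0=0$. For an example $z$ with label $i$, put
$$f(w,z)=\tilde f(w,z)+Q_i(M).$$
This loss is convex, 1-Lipschitz and $b$-smooth. It is bounded below because $0\in\mathcal G$, so adding one constant makes it nonnegative.

*The trace.* As a function of $\|g_v\|\in[0,\chi'\rho_-]$, with the other coordinates fixed, $H$ is a supremum of functions with derivative
$$\rho+\frac{\|g_v\|-g_\rho}{b_1}\ge\rho_-+\frac{\|g_v\|-\chi'\rho_-}{\chi'}=\frac{\|g_v\|}{\chi'} .$$
Shrinking $g_v$ keeps $g$ in $\mathcal G$. So the maximizer in Lemma 4 satisfies $\|\nabla_vf\|\le\chi'\|v\|$ everywhere. The second derivatives tangent to the spheres $\|v\|=\text{const}$ are therefore at most $\chi'$. The number of other directions does not depend on $d$, so $\operatorname{tr}\nabla^2f\le\chi'd+O(1)\le\chi d$ for large $d$.

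### D.6 COMPLETION OF THE PROOF

**Proof of Theorem 3.** Let $w_0$ be the common initial point of the reference trajectories, with any fixed direction $\hat v$. The value $f(w_0,z)$ does not depend on $z$.

Fix a regular $D$. If a label $i\in[m]$ occurs in $D$, then every $V\ni i$ differs from $V_D$. By Lemma 7, $Q_i$ vanishes near the whole reference trajectory. That trajectory therefore solves (1), and Lemma 3 applies. For $\hat w\in\{w_T,\bar w_T\}$, the following statements hold with probability tending to one as $d\to\infty$.

1. *Training losses stay small.* For $z\in D$, the record contributes $(\gamma\xi^2/2-\zeta\xi)/n\le0$ to $f^0_z$. Lemma 7 and Jensen's inequality give $f(\hat w,z)\le f(w_0,z)+\frac16$.

2. *The interpolated part cannot drop much.* For every $z$, the gradient of $\tilde f(\cdot,z)$ at $w_0$ has only three nonzero blocks: $g_0\hat v$, the clock entry $1/(q\tau)$, and $-\zeta\mathbf e_z$. Convexity gives $\tilde f(\hat w,z)\ge\tilde f(w_0,z)-\frac13-\zeta^2\pi_z/\gamma$. The last term vanishes for $z\notin D$, and its population mean is at most $\zeta^2/(\gamma N)$.

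3. *Unseen labels incur a large loss.* By Lemma 7, the final value and the time average of $\langle\mathbf 1_{V_D},M(t)\rangle$ are at least $r(m-1)/2>3rm/8$. For $i\in V_D$, the memory of $\hat w$ is thus at distance at least $r\sqrt m/8$ from $K_i$. Since $m\ge q^9$,
$$Q_i\ge\frac{r\sqrt m}{32}-\frac1{32\gamma}\ge\frac{r\sqrt m}{64}.$$

Each label in $[m]$ is absent from $D$ with probability at least $\frac12$. So the expected population mass of $V_D$ is at least $\frac14\min\{1,m/n\}$.

On every event, both $R(\hat w)-R_D(\hat w)$ and $R(\hat w)-R(w_0)$ are at least $-2\|\hat w-w_0\|$, and $\|\hat w-w_0\|_{L^2}\le C\tau$ uniformly in $d$ and $N$. Choose $N$ large and then $d$ large, so that irregular datasets and failures of statements 1–3 contribute negligibly. Both expectations are then at least
$$\frac{r\sqrt m}{256}\min\{1,m/n\}-1 .$$
Since $r=1/(bq^3)$ and $m\ge b\tau/(2q^7)$, this gives the first bound in (7).

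For (b), let $D$ be regular with all labels 0. Let $D'$ replace one of its examples by an example $z$ with label 1. Apply statements 2 and 3 to $D$, and statement 1 to $D'$. For large $d$, the expected losses at $z$ differ by at least $r\sqrt m/64-1$, which gives the second bound in (7). □

## E PROOF OF THE EXCESS RISK BOUNDS

**Proof of (3).** By Lemma 1 and convexity,
$$\mathbb E\|w_{t+1}-w^*\|^2\le\mathbb E\|w_t-w^*\|^2-2\alpha\mathbb E[\Phi(w_t)-\Phi(w^*)]+6\alpha^2d .$$
Sum over $t$ and use $R_D\le\Phi\le R_D+\mu\sqrt d$, where $\mu\sqrt d\le\alpha d$. □

By Jensen's inequality, (3) implies
$$\mathcal E\le\frac1{2\alpha T}+4\alpha d+\max_{t<T}|\epsilon_{\rm gen}(w_t)| .\tag{16}$$
In the other direction, $\mathcal E\ge\mathbb ER(\bar w_T)-R(w_0)$.

**Proof of Corollary 1.** Here $\tau=n$, $\alpha T=\sqrt n$ and $\alpha\beta d=\beta/\sqrt n$. In the first case, $\alpha\beta d_+\le2$ for large $d$, so Theorem 1 and (16) apply. In the second case, Theorem 3(a) with $\chi=2$ and $b_0=2+\eta$ gives $\mathcal E\ge c/\log^{14}n-n^{-1/2}$. □

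**Proof of Corollary 2.** Here $\tau=\varepsilon^{-2}$, $\alpha T=1/\varepsilon$, $\alpha\sqrt{dT}=1$ and $\alpha\beta d=\beta\varepsilon$. The first two claims follow from (16) with Theorems 2 and 1, respectively. For the third, Theorem 3(a) gives
$$\mathcal E\ge\frac c{\log^{14}(n/\varepsilon^2)}\min\Big\{\frac{\sqrt\beta}{\varepsilon^{3/2}n},\ \frac1{\varepsilon\sqrt n},\ 1\Big\}-\varepsilon .$$
For $n\le\varepsilon^{-4}$ the logarithm is $O(\log(1/\varepsilon))$, so $\mathcal E=O(\varepsilon)$ forces the stated bound on $n$. □
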